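\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Perf}{\mathrm{Perf}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\eop}{{\hfill$\blacksquare$}\par\medskip}

\title{\Large\bf Escaping low-quality Nash equilibria with local rules:\\ the best safety guarantee is of order $1/\sqrt{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-agent games with a monotone submodular objective, marginal contribution utilities and optimal value $1$, in which one randomly chosen agent updates at a time. For two agents, the Approximate Best Response Algorithm (ABRA) of Singh and Brown with noise $\beta$ has a value above $\frac12+\beta$ in every recurrent class, and no recurrent value below $\frac12-\frac{3\beta}{2}$. We determine how far the second, ``safety'', guarantee extends. For $0<\beta<\frac12$, the worst recurrent value of ABRA with $n$ agents is exactly $\max\{0,\frac1n-\frac{(n+1)\beta}{2}\}$. We then consider all local rules, in which an agent has arbitrary finite memory and observes only the utilities of its own actions. Fix $\alpha\in(\frac12,1)$ and let $n$ be large. If such a rule attains value $\alpha$ in every recurrent class of every game, then in some coverage game it returns infinitely often to values of at most $2/\sqrt n$. A memoryless threshold rule that knows $n$ attains $\alpha$ in every recurrent class and has no recurrent value below $(1-\alpha)/(2\sqrt n)$, so this order is optimal. For rules that always permit a strict best response, the optimal order is $1/n$.
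\end{abstract}

\section{INTRODUCTION}

Task assignment, sensor coverage and many other coordination problems ask a group of agents to maximize a submodular objective. In the game theoretic approach, a designer gives each agent a utility function and a rule for revising its action. If each utility is the agent's marginal contribution, then every Nash equilibrium (NE) achieves at least $\frac12$ of the optimal value \cite{vetta}. Best response dynamics therefore eventually stays at or above $\frac12$, for any number of agents.

Seaton and Brown \cite{seaton} showed that equilibria near this worst case are fragile. Singh and Brown \cite{abra} turned that observation into an algorithm, ABRA, in which an agent may choose any action within $\beta$ of its best utility. For two agents, every recurrent class of ABRA contains a profile of value above $\frac12+\beta$, and no recurrent profile has value below $\frac12-\frac{3\beta}{2}$. They leave $n$ agents as future work. Their companion paper \cite{tnbr} studies a family of truncated noisy best response algorithms, calls the two kinds of guarantee \emph{performance} and \emph{safety}, and relates them within a given game.

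Large losses along myopic dynamics are known in other settings. In general valid utility games, the recurrent classes of exact best response can be a factor of order $n$ from optimal \cite{gmv}, although this cannot happen with marginal contribution utilities. Balcan, Blum and Mansour \cite{bbm} showed that small errors can accumulate along an adversarial sequence of responses in several potential games. All these results concern prescribed kinds of dynamics. They leave open whether a better designed rule could improve on $\frac12$ and remain safe.

In this work we answer that question for \emph{local} rules, in which the updating agent uses only its own utilities and a finite private memory. We first find the exact safety of ABRA for every $n$. We then show that the decay with $n$ cannot be designed away. For a fixed performance $\alpha\in(\frac12,1)$, the best safety is of order $1/n$ among \emph{responsive} rules, which always permit a strict best response. Among all local rules it is of order $1/\sqrt n$. The rule attaining this order never moves to an action of very small utility, even when that action is the unique best response. Table~\ref{tab} summarizes the results.

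\begin{table}[h]
\centering
\caption{Worst-case guarantees for $n$ agents with unrestricted finite action sets. Here $0<\beta<\frac12$ and $\frac12<\alpha<1$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Rule & Perf. & Safety\\
\hline
Best response & $\frac12$ & $\frac12$\\
ABRA & $\frac12+\beta$ & $\max\{0,\frac1n-\frac{(n+1)\beta}{2}\}$\\
Any responsive, $n\ge4$ & $>\frac12$ & $\le\frac1{n-1}$\\
Threshold, no cutoff & $\ge\alpha$ & $\ge\frac{1-\alpha}{\alpha n}$\\
Any local, $n\ge n_0(\alpha)$ & $\ge\alpha$ & $\le\frac2{\sqrt n}$\\
Threshold with cutoff & $\ge\alpha$ & $\ge\frac{1-\alpha}{2\sqrt n}$\\
\hline
\end{tabular}
\end{table}

The expression $\frac1n-\frac{(n+1)\beta}{2}$ is due to Singh and Brown. It is stated without proof, as a lower bound for recurrent classes containing the optimum, in a suppressed passage of the \LaTeX{} source of \cite{abra}. We prove it for all recurrent classes and show that it is attained.\footnote{Only the abstract of \cite{tnbr} was available to us, so we claim no priority for the guarantees in Theorem~\ref{thm:abra}(i). Our main results are Theorems~\ref{thm:resp}--\ref{thm:thr}.} Our impossibility proofs transfer an agent's behaviour between games that it cannot distinguish, as in the work of Hart and Mas-Colell on uncoupled dynamics \cite{hm}. Our positive results use the inequalities of \cite{vetta} along a path on which each agent moves, in the spirit of \cite{mv}.

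\section{Model}

There are $n\ge2$ agents with finite, pairwise disjoint action sets $\A_1,\dots,\A_n$. A profile $a=(a_1,\dots,a_n)$ is identified with the set of its actions. The objective $W$ is a non-decreasing submodular function on the subsets of $\bigcup_i\A_i$, with $W(\varnothing)=0$. As in \cite{abra}, we fix an optimal profile $a^*$ and normalize $W(a^*)=1$. The utilities are
\[
U_i(b,a_{-i}):=W(b,a_{-i})-W(a_{-i}),\qquad b\in\A_i .
\]
We call $(U_i(b,a_{-i}))_{b\in\A_i}$ the \emph{utility vector} of agent $i$, and write $\bar U_i(a)$ for its largest entry. Neither depends on $a_i$. Let $\G(n,m)$ be the class of these games with at most $m$ actions per agent. Unless $m$ is mentioned, we take $m=\infty$.

Submodularity and monotonicity give the standard inequalities \cite{vetta}
\begin{align}
\sum_i U_i(a)&\le W(a),\label{eq:sum}\\
1&\le W(a)+\sum_{i:\,a_i\ne a_i^*}U_i(a_i^*,a_{-i}).\label{eq:opt}
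\end{align}

All our examples are \emph{coverage games}. Each action covers a set of weighted resources, and $W$ is the total weight covered. A resource may be split into finitely many parts, and distinct actions may cover the same resources.

\section{Local Learning Rules}

At each time one agent is selected uniformly at random, independently of the past. Label the actions of agent $i$ by $1,\dots,|\A_i|$. Under a \emph{local rule}, the agent has a finite set of \emph{local states}, each consisting of an action and a memory value. When selected, it draws a new local state from a distribution determined by its current local state and its utility vector. The other local states do not change.

The state set and the transition law may depend on $n$, $m$, $i$ and $|\A_i|$, and are otherwise arbitrary. In particular, different agents may behave differently, and they need not prefer better actions. The rule is \emph{memoryless} if the local state is just the action.

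In each game, a local rule defines a finite Markov chain on tuples of local states. Following the terminology of \cite{tnbr}, define
\[
\Perf:=\inf\ \max_{\R}W,\qquad \Safe:=\inf\ \min_{\R}W,
\]
where both infima range over all games in $\G(n,m)$ and all recurrent classes $\R$ of the chain. Thus both guarantees must hold from every initial state, including every initial memory.

If the same agent is selected several times in a row, it sees the same utility vector each time. We say that an action is \emph{reachable} from a local state $\sigma$ under a vector $\mathbf u$ if the agent plays it with positive probability after zero or more such selections. A local rule is \emph{responsive} if, whenever $\mathbf u$ has a unique largest entry, the corresponding action is reachable from every local state.

We use two memoryless rules. Each specifies a set of \emph{allowed} actions. The selected agent draws from this set, giving every member positive probability, and keeps its action if the set is empty.

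\emph{ABRA} \cite{abra}, with noise $\beta$ and any rationality parameter $p\in(0,1)$, allows $b$ when
\[
U_i(b,a_{-i})\ge \bar U_i(a)-\beta .
\]
The value of $p$ affects the probabilities but not the recurrent classes. ABRA is responsive.

The \emph{threshold rule}, with ratio $\lambda\in(0,1]$ and cutoff $c\ge0$, allows $b$ when
\[
U_i(b,a_{-i})\ge \max\{c,\ \lambda\bar U_i(a)\}.
\]
No action is allowed precisely when $\bar U_i(a)<c$. This rule is responsive when $c=0$.

\section{Main results}

All proofs are in the Appendix.

\subsection{Exact guarantees of ABRA}

Define
\[
s_n(\beta):=\max\Big\{0,\ \frac1n-\frac{(n+1)\beta}{2}\Big\}.
\]

\begin{theorem}\label{thm:abra}
Let $n\ge2$ and $0<\beta<\frac12$. Then ABRA has $\Perf=\frac12+\beta$ and $\Safe=s_n(\beta)$. Moreover:

(i) In every game, each recurrent class contains a profile with $W>\frac12+\beta$, and each recurrent profile has $W\ge s_n(\beta)$.

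(ii) There is a coverage game whose unique recurrent class contains both $a^*$ and a profile of value exactly $s_n(\beta)$. In this game, each $a_i^*$ is a best response to every $a_{-i}$.
\end{theorem}
\vspace{2mm}

For $n=2$, the theorem shows that the bound $\frac12-\frac{3\beta}2$ of \cite{abra} is attained whenever it is non-negative. For $n\ge3$, safety is discontinuous at zero noise. It equals $\frac12$ at $\beta=0$, where all recurrent profiles are NE, and tends to $\frac1n$ as $\beta\downarrow0$. It vanishes once $\beta\ge\frac{2}{n(n+1)}$.

\subsection{Responsive rules}

The drop from $\frac12$ to about $\frac1n$ is shared by every responsive rule that improves on the price of anarchy, however slightly.

\begin{theorem}\label{thm:resp}
Let $n\ge4$. Every responsive local rule with $\Perf>\frac12$ has
\[
\Safe\le\frac{1}{2\lfloor n/2\rfloor}.
\]
\end{theorem}
\vspace{2mm}

Thus, for even $n\ge4$, the supremum of safety over such rules is exactly $\frac1n$, and ABRA approaches it as $\beta\downarrow0$.

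\subsection{Arbitrary local rules}

Our main impossibility result makes no assumption on how the agents use their utilities and memory.

\begin{theorem}\label{thm:all}
Let $0<\gamma\le\frac14$, and suppose that a local rule has $\Perf\ge\frac12+\gamma$ on $\G(n,m)$. Let $k$ be an integer with
\[
2/\gamma\le k\le\sqrt n\qquad\mbox{and}\qquad k\lceil1/\gamma\rceil<m.
\]
Then $\G(n,m)$ contains a coverage game in which every recurrent class has a state of value at most $\frac{2}{k+1}$. In particular, if $m=\infty$ and $n\ge\lceil2/\gamma\rceil^2$, then
\[
\Safe\le\frac{2}{\sqrt n}.
\]
\end{theorem}
\vspace{2mm}

The proof has two steps. First, most agents must be willing to explore whenever they have a nearly best alternative and their best utility lies between $\frac1n$ and $\frac\gamma2$. Otherwise their refusals can be assembled into one game in which the rule is stuck below $\frac12+\gamma$.

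Second, we exploit this willingness. One agent passes over the resources of $k$ others, and each of them gives up whatever is temporarily covered twice. In the end the first agent contributes about $\frac1k$, and each of the others contributes $\frac1n$. The total $\frac1k+\frac kn$ is smallest at $k=\sqrt n$.

\subsection{Rules that match the bounds}

\begin{theorem}\label{thm:thr}
Let $\frac12<\alpha<1$, $n\ge2$ and $2\le m\le\infty$. With either of the following choices, the threshold rule has $\Perf\ge\alpha$ on $\G(n,m)$.

(i) For $\lambda=\frac{1-\alpha}{\alpha}$ and $c=0$, it is responsive and
\[
\Safe\ge\frac{1-\alpha}{\alpha n}.
\]

(ii) For $\lambda=\frac{1-\alpha}{2\alpha}$ and $c=\frac{1-\alpha}{2n}$,
\[
\Safe\ge\frac{1-\alpha}{2\min\{m,\sqrt n\}}.
\]
\end{theorem}
\vspace{2mm}

The cutoff helps because $k$ agents who move within a recurrent class force $W\ge kc$ throughout that class. If instead few agents move, they can do only limited damage. Like $\beta$ in ABRA, the cutoff is measured in units of the optimal value. Theorems~\ref{thm:all} and~\ref{thm:thr} together determine the optimal order in both $n$ and $m$.

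\begin{corollary}\label{cor}
Fix $\alpha\in(\frac12,1)$. For $n\ge2$ and $2\le m\le\infty$, the supremum of $\Safe$ over local rules with $\Perf\ge\alpha$ on $\G(n,m)$ is
\[
\Theta\Big(\frac1{\min\{m,\sqrt n\}}\Big),
\]
with constants depending only on $\alpha$.
\end{corollary}

\subsection{Role of the assumptions}

As in the theorems of \cite{abra}, performance and safety describe the extreme values on a recurrent class. They do not describe the time spent at those values. Our examples also use the fact that every finite order of updates has positive probability. Finally, the restriction to an agent's own utilities is necessary.

\begin{remark}\label{rem}
Suppose that the selected agent also observes $W(a)$. Let it best respond if $W(a)<\frac12$, and otherwise choose uniformly among the actions that keep $W\ge\frac12$. This rule has $\Perf=1$ and $\Safe\ge\frac12$ for every $n$.
\end{remark}

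\section{A Numerical Example}

We illustrate Theorem~\ref{thm:abra} with three agents and $\beta=0.2$, a noise level used in the simulations of \cite{abra}. There are six resources, each of weight $\frac16$, and
\begin{align*}
\A_1&=\{\{1,2,3\},\varnothing\},\\
\A_2&=\{\{4,5\},\{2,4\},\varnothing\},\\
\A_3&=\{\{6\},\{1\},\{4\},\varnothing\}.
\end{align*}
In each step below, the moving agent falls short of its best utility by exactly $\frac16<\beta$.
\[
\begin{array}{c|ccc|c}
\mbox{mover}&a_1&a_2&a_3&W\\ \hline
 &\{1,2,3\}&\{4,5\}&\{6\}&1\\
2&\{1,2,3\}&\{2,4\}&\{6\}&5/6\\
3&\{1,2,3\}&\{2,4\}&\{1\}&4/6\\
1&\varnothing&\{2,4\}&\{1\}&3/6\\
3&\varnothing&\{2,4\}&\{4\}&2/6\\
2&\varnothing&\varnothing&\{4\}&1/6\\
3&\varnothing&\varnothing&\varnothing&0
\end{array}
\]
The first listed action of each agent is always a best response, so the optimum can be reached from every profile. Hence ABRA almost surely visits the value $0$ infinitely often.

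\section{Conclusions}

The two-agent safety bound of ABRA is tight, and its exact $n$-agent form is $s_n(\beta)$. For a fixed performance level in $(\frac12,1)$, the best safety is of order $1/n$ for responsive local rules and of order $1/\sqrt n$ for all local rules. We have not determined the optimal constant in front of $1/\sqrt n$, nor the optimal safety of general local rules when $\alpha-\frac12$ shrinks with $n$.

\section*{APPENDIX}

We begin with two lemmas for the impossibility results. Fix a local rule on $\G(n,m)$. For $0\le v\le u$, say that agent $i$ has a \emph{$(u,v)$-refusal} if there exist
\begin{itemize}
\item a non-negative vector $\mathbf u$ with at most $m$ entries, whose largest entry is $u$,
\item an action $g$ with entry $v$, and
\item a local state $\sigma$,
\end{itemize}
such that every action reachable from $\sigma$ under $\mathbf u$ has entry $u$ and differs from $g$.

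If the agent has no $(u,v)$-refusal, then for every such $\mathbf u$ and $g$, and from every local state, it can reach either $g$ or an action that is not a best response.

\begin{lemma}\label{lem:trap}
Let $T$ be a set of at least two agents. Suppose that each $i\in T$ has a $(u_i,v_i)$-refusal and that $\sum_{i\in T}(u_i+v_i)\le1$. Then
\[
\Perf\le1-\sum_{i\in T}v_i .
\]
\end{lemma}

\noindent\textbf{Proof:} Let $(\mathbf u^i,g_i,\sigma_i)$ witness the refusal of agent $i$. Arrange $T$ in a cycle, and let $i^+\ne i$ be the successor of $i$. Take disjoint resources $H_i$ of weight $u_i$ and $G_i$ of weight $v_i$ for $i\in T$, and one further resource $Q$ that brings the total weight to $1$.

Action $g_i$ covers $Q\cup G_i\cup H_{i^+}$. Every other action $b$ of agent $i$ covers $Q$ and a part of $H_i$ of weight $\mathbf u^i_b$. Each agent outside $T$ has one action, which covers nothing. The profile of all the $g_i$ covers everything, so the optimal value is $1$.

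Let $X$ be the set of states in which every $i\in T$ has a local state reachable from $\sigma_i$ under $\mathbf u^i$. At any state of $X$, each $i\in T$ covers exactly $Q\cup H_i$. The other agents therefore cover $Q$ and $H_{i^+}$, and no part of $H_i$ or $G_i$. So the utility vector of agent $i$ is exactly $\mathbf u^i$.

It follows that the chain cannot leave $X$, and hence $X$ contains a recurrent class. On $X$, precisely the $G_i$ are uncovered, so $W=1-\sum_{i\in T}v_i$. \eop

\noindent\textbf{The sweeping game.} The parameters are integers $1\le k<n$ and $L\ge1$, and reals $c\in[0,1/k)$ and $\varepsilon\in[0,\ell/L)$, where
\[
\ell:=\frac{1-kc}{k+1}.
\]
There are disjoint cells $C_0,\dots,C_k$, each made of $L$ atoms of weight $\ell/L$. Let $C_j[t]$ denote the first $t$ atoms of $C_j$. One agent, the \emph{sweeper}, has the action $C_0$ and the actions
\[
S(j,t):=C_j[t]\cup(C_0\setminus C_0[t]),\quad 1\le j\le k,\ 1\le t\le L.
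\]
There are $k$ \emph{keepers}. Keeper $j$ has the actions
\[
K(j,t):=(C_j\setminus C_j[t])\cup P_{j,t},\quad 0\le t\le L,
\]
where the resource $P_{j,t}$ has weight $c+t\varepsilon$ and occurs in no other action. Every remaining agent has one action, which covers nothing.

Each action of the sweeper has weight $\ell$, and each action of a keeper has weight at most $\ell+c$. Thus every profile has $W\le\ell+k(\ell+c)=1$, with equality for the actions $C_0$ and $K(j,0)$.

When the keepers play $K(j,t_j)$, the sweeper's utilities are
\begin{equation}\label{eq:sw}
U(C_0)=\ell,\qquad U(S(j,t))=\ell-\frac{\ell}{L}\max\{t-t_j,0\}.
\end{equation}
When the sweeper plays $S(j,\tau)$, keeper $j$ has utilities
\begin{equation}\label{eq:kp}
U(K(j,t))=\frac{\ell}{L}\big(L-\max\{t,\tau\}\big)+c+t\varepsilon .
\end{equation}

\begin{lemma}\label{lem:sweep}
Suppose that $kL<m$ and that

(a) the sweeper has no $(\ell,(1-\frac1L)\ell)$-refusal;

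(b) whenever the sweeper plays $S(j,\tau)$, keeper $j$ can reach, from every local state, an action $K(j,t)$ with $t\ge\tau$.

\noindent Then every recurrent class of the sweeping game contains a state of value $\ell+k(c+L\varepsilon)$.
\end{lemma}

\noindent\textbf{Proof:} Consider any state in which some keeper $i$ has $t_i<L$. By \eqref{eq:sw}, the sweeper's best utility is $\ell$, and $S(i,t_i+1)$ has utility $(1-\frac1L)\ell<\ell$. By (a), the sweeper can reach an action that is not a best response. By \eqref{eq:sw}, any such action has the form $S(j,\tau)$ with $\tau>t_j$. By (b), keeper $j$ can then raise $t_j$ to at least $\tau$.

This sequence of moves has positive probability and strictly increases $\sum_jt_j$. Repeating it leads from any state to one with $t_1=\dots=t_k=L$. The value there is $\ell+k(c+L\varepsilon)$. Since recurrent classes are closed, each contains such a state. \eop

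The next two lemmas apply to both ABRA and the threshold rule. Under either rule, a non-empty allowed set contains all best responses.

\begin{lemma}\label{lem:top}
Every recurrent class contains a profile $a$ with the following property. For each $i$ with $a_i\ne a_i^*$, the action $a_i^*$ is not allowed, and either $a_i$ is a best response or no action is allowed.
\end{lemma}

\noindent\textbf{Proof:} Choose $a$ in the class to maximize $|\{i:a_i=a_i^*\}|$ and, subject to that, to maximize $W$. Let $a_i\ne a_i^*$. If $a_i^*$ were allowed, moving to it would increase the count. If some action were allowed and $a_i$ were not a best response, moving to a best response would preserve the count and increase $W$. Both contradict the choice of $a$. \eop

Given a recurrent class $\R$, call an agent \emph{active} if its allowed set is non-empty at some profile of $\R$.

\begin{lemma}\label{lem:last}
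Let $x\in\R$, and let $k$ be the number of active agents. These agents can be numbered $1,\dots,k$, and profiles $x^1,\dots,x^k\in\R$ chosen, so that $x^j_j$ is an allowed action of agent $j$ at $x^j$ and the following hold. With $u_j:=U_j(x^j)$ and $\bar u_j:=\bar U_j(x^j)$,
\begin{align}
\sum_{j\le k}u_j&\le W(x),\label{eq:l1}\\
1&\le W(x)+\sum_{j\le k}\min\{j,m\}\,\bar u_j+\sum_{i>k}\bar U_i(x).\label{eq:l2}
\end{align}
If $k=n$, then also
\begin{equation}\label{eq:l3}
1\le W(x)-u_n+\sum_{j\le n}j\,\bar u_j .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Call the selection of an agent an \emph{update} if its allowed set is non-empty, whether or not its action changes. Since $\R$ is closed and communicating, there is a finite path in $\R$ that ends at $x$ and on which every active agent updates. Number the active agents in the order of their last updates, and let $x^j$ be the profile just after the last update of agent $j$. Then $x^j_i=x_i$ for $i\le j$ and for $i>k$.

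By submodularity,
\[
u_j\le W(x_1,\dots,x_j)-W(x_1,\dots,x_{j-1}).
\]
Summing over $j\le k$ gives \eqref{eq:l1}.

For $j\le k$, let
\[
Y_j:=\{a_j^*\}\cup\{x^i_j:1\le i<j\}\subseteq\A_j ,
\]
so that $|Y_j|\le\min\{j,m\}$. Start with the set $x$, and add the elements of $Y_k,Y_{k-1},\dots,Y_1$ in this order. When we come to $Y_j$, the current set contains $x^j_{-j}$. Indeed, $x^j_i=x_i$ for $i<j$ and for $i>k$, while $x^j_i\in Y_i$ for $j<i\le k$. By submodularity, each element of $Y_j$ therefore adds at most $\bar u_j$.

Finally, add $a_i^*$ for each $i>k$, which adds at most $\bar U_i(x)$. The resulting set contains $a^*$, so its value is at least $1$. This proves \eqref{eq:l2}.

If $k=n$, the argument does not need $x_n$ in the starting set. We may then start from $x_{-n}$, whose value is $W(x)-u_n$ because $x^n=x$. This proves \eqref{eq:l3}. \eop

When $k=n$, inequality \eqref{eq:l1} also gives
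\begin{equation}\label{eq:l4}
W(x)-u_n+\sum_{j\le n}j\,u_j\le W(x)+(n-1)\sum_{j\le n}u_j\le nW(x).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:abra}:}

\emph{Part (i).} Take $a$ from Lemma~\ref{lem:top}, and let $d$ be the number of agents with $a_i\ne a_i^*$. The allowed sets of ABRA are never empty, so each of these agents satisfies
\[
U_i(a_i^*,a_{-i})<U_i(a)-\beta .
\]
If $d=0$, then $W(a)=1$. The case $d=1$ is impossible, since $a_i^*$ would be a best response. If $d\ge2$, then \eqref{eq:sum} and \eqref{eq:opt} give $1<2W(a)-2\beta$. In all cases $W(a)>\frac12+\beta$.

Now let $x$ be recurrent. In Lemma~\ref{lem:last} we have $k=n$ and $\bar u_j\le u_j+\beta$. By \eqref{eq:l3} and \eqref{eq:l4},
\[
1\le nW(x)+\beta\,\frac{n(n+1)}2 .
\]
Since also $W(x)\ge0$, we get $W(x)\ge s_n(\beta)$.

\emph{Tightness of the performance bound.} For $\beta<\delta<\frac12$, every agent has a $(\frac14+\frac\delta2,\frac14-\frac\delta2)$-refusal, witnessed by the vector with just these two entries. Lemma~\ref{lem:trap} with two agents gives $\Perf\le\frac12+\delta$. Let $\delta\downarrow\beta$.

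\emph{Part (ii).} Put $\beta_0:=\min\{\beta,\frac2{n(n+1)}\}$ and
\[
w:=\frac1n-\frac{(n+1)\beta_0}{2}=s_n(\beta),\qquad \ell:=w+\beta_0 .
\]
Choose $L$ with $\ell/L\le\beta_0$. Take disjoint cells $C_0,\dots,C_{n-1}$, each made of $L$ atoms of weight $\ell/L$. Add a resource $r_{j,i}$ of weight $\beta_0$ for each pair $0\le i<j\le n-1$. The total weight is
\[
n\ell+\beta_0\frac{n(n-1)}2=nw+\beta_0\frac{n(n+1)}2=1 .
\]

Agent $n$ has the sweeper's actions $C_0$ and $S(i,t)$, and one extra action that covers a part of $C_0$ of weight $w$. For $1\le i<n$, let $E_i:=C_i\cup\{r_{j,i}:i<j<n\}$. Agent $i$ has the action $\varnothing$ and the actions
\[
F(i,t,h):=(E_i\setminus C_i[t])\cup\{r_{i,h}\},\quad 0\le t\le L,\ 0\le h<i .
\]
Let $a^*$ consist of $C_0$ and the actions $F(i,0,0)$. It covers every resource, so it is optimal with value $1$.

No other agent can cover any part of $C_0$. Hence the best utility of agent $n$ is always $\ell$, attained by $C_0$. For $i<n$, let $e_i$ be the weight of the part of $E_i$ that the other agents leave uncovered. Every action of agent $i$ lies within $E_i$ together with one resource of weight $\beta_0$, and no other agent can cover $r_{i,0}$. Hence its best utility is $e_i+\beta_0$, attained by $F(i,0,0)$. Consequently:
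\begin{itemize}
\item[($\ast$)] Any action of agent $i<n$ that contains the part of $E_i$ left uncovered by the others is allowed.
\end{itemize}

Each $a_i^*$ is always a best response, so $a^*$ can be reached from every profile. There is thus a unique recurrent class, and it consists of the profiles that can be reached from $a^*$.

Starting at $a^*$, perform stages $i=1,\dots,n-1$. At the start of stage $i$, agents $1,\dots,i-1$ play $\varnothing$, and each agent $j$ with $i\le j<n$ plays an action $F(j,0,\cdot)$. The stage has three steps.
\begin{enumerate}
\item Each agent $j$ with $i<j<n$ moves to $F(j,0,i)$. This is allowed by ($\ast$).
\item For $t=1,\dots,L$, agent $n$ moves to $S(i,t)$ and then agent $i$ moves to $F(i,t,0)$. The first move is allowed because only one atom of $S(i,t)$ is covered by another agent. The second is allowed by ($\ast$).
\item The other agents now cover all of $E_i$. Agent $i$ moves to $\varnothing$, which is allowed by ($\ast$).
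\end{enumerate}
After the last stage, all agents except $n$ play $\varnothing$. Agent $n$ moves to its extra action, whose utility is $w=\ell-\beta_0$. The resulting profile is recurrent and has value $w$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:resp}:} Let $q:=\lfloor n/2\rfloor\ge2$ and $\ell:=\frac1{2q}$. Choose $L$ with $\frac12+\frac1{2L}<\Perf$. If $q$ agents had an $(\ell,(1-\frac1L)\ell)$-refusal, Lemma~\ref{lem:trap} would give $\Perf\le\frac12+\frac1{2L}$. So some agent has no such refusal.

Make this agent the sweeper, and choose any $k=2q-1$ others as keepers. Take $c=0$ and $0<\varepsilon<\ell/L$. Condition (a) of Lemma~\ref{lem:sweep} holds by the choice of the sweeper. The utility in \eqref{eq:kp} strictly increases for $t\le\tau$ and strictly decreases for $t\ge\tau$. Thus $K(j,\tau)$ is the unique best response, and responsiveness gives condition (b). Therefore $\Safe\le\ell+kL\varepsilon$. Let $\varepsilon\downarrow0$. \eop

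\noindent\textbf{Proof of Theorem \ref{thm:all}:} Call an agent \emph{stubborn} if it has a $(u,v)$-refusal with
\[
\frac1n\le u\le\frac\gamma2\qquad\mbox{and}\qquad v\ge(1-\gamma)u .
\]
Fix one such pair $(u_i,v_i)$ for each stubborn agent.

We claim that these $v_i$ sum to at most $\frac12-\gamma$. Otherwise, take an inclusion-minimal set $T$ of stubborn agents with $\sum_Tv_i>\frac12-\gamma$. Since each $v_i\le\frac\gamma2<\frac12-\gamma$, we have $|T|\ge2$. Minimality gives
\[
\sum_Tv_i\le\frac{1-\gamma}2,\qquad\mbox{and so}\qquad\sum_Tu_i\le\frac12 .
\]
Lemma~\ref{lem:trap} now gives $\Perf<\frac12+\gamma$, a contradiction.

Each $v_i$ is at least $(1-\gamma)/n$. By the claim, the number of stubborn agents is at most
\[
n\,\frac{1/2-\gamma}{1-\gamma}<\frac n2 .
\]
Since $k\ge8$ and $n\ge k^2$, at least $k+1$ agents are not stubborn. Use $k+1$ of them as the sweeper and the keepers, with
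\[
L=\lceil1/\gamma\rceil,\qquad c=1/n,\qquad\varepsilon=0 .
\]
No agent has more than $kL+1\le m$ actions. Also, $n\ge2k+1$ gives $\ell\ge\frac1n$, and
\[
\ell+c=\frac{1+1/n}{k+1}\le\frac1k\le\frac\gamma2 .
\]

Condition (a) of Lemma~\ref{lem:sweep} holds because the sweeper is not stubborn, $\ell\in[\frac1n,\frac\gamma2]$ and $1-\frac1L\ge1-\gamma$.

For condition (b), the largest utility $u$ in \eqref{eq:kp} lies in $[c,\ell+c]\subseteq[\frac1n,\frac\gamma2]$. It is attained exactly when $t\le\tau$. Keeper $j$ is not stubborn, so it has no $(u,u)$-refusal. It can therefore reach either $K(j,\tau)$ or an action that is not a best response. In both cases $t\ge\tau$.

By Lemma~\ref{lem:sweep}, every recurrent class contains a state of value
\[
\ell+kc=\frac{1+k^2/n}{k+1}\le\frac2{k+1}.
\]
For the last assertion of the theorem, take $k=\lfloor\sqrt n\rfloor$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:thr}:} Both choices of parameters satisfy $0<\lambda\le1$ and
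\begin{equation}\label{eq:par}
1-nc=(1+\lambda)\alpha .
\end{equation}

\emph{Performance.} Take $a$ from Lemma~\ref{lem:top}, and let $a_i\ne a_i^*$. If agent $i$ has no allowed action, then $U_i(a_i^*,a_{-i})<c$. Otherwise $\bar U_i(a)=U_i(a)$, and $U_i(a_i^*,a_{-i})<\max\{c,\lambda U_i(a)\}$. In either case,
\[
U_i(a_i^*,a_{-i})\le c+\lambda U_i(a).
\]
By \eqref{eq:sum} and \eqref{eq:opt}, $1\le(1+\lambda)W(a)+nc$. By \eqref{eq:par}, $W(a)\ge\alpha$.

\emph{Safety in (i).} Let $x$ be recurrent. In Lemma~\ref{lem:last}, all agents are active and $\lambda\bar u_j\le u_j$. Multiply \eqref{eq:l3} by $\lambda$, and use $W(x)-u_n\ge0$ and \eqref{eq:l4}:
\[
\lambda\le\lambda\big(W(x)-u_n\big)+\sum_jj\,u_j\le nW(x).
\]

\emph{Safety in (ii).} Let $x$ be recurrent, put $w:=W(x)$, and apply Lemma~\ref{lem:last}. Each active agent has $u_j\ge c$ and $\bar u_j\le u_j/\lambda$. Each inactive agent has $\bar U_i(x)<c$. Thus \eqref{eq:l1} and \eqref{eq:l2} give
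\[
w\ge kc\qquad\mbox{and}\qquad 1-nc\le w+\frac{\min\{k,m\}}{\lambda}\,w .
\]
If $k=0$, then $w\ge1-nc\ge\alpha$, which suffices. If $k\ge1$, the last right-hand side is at most $\min\{k,m\}\,w\,(1+\lambda)/\lambda$. By \eqref{eq:par},
\[
\min\{k,m\}\,w\ge\lambda\alpha=\frac{1-\alpha}2 .
\]
This gives $w\ge\frac{1-\alpha}{2m}$. It also gives
\[
w^2\ge c\,kw\ge c\,\frac{1-\alpha}2=\frac{(1-\alpha)^2}{4n}.
\]
These two bounds prove (ii). \eop

\noindent\textbf{Proof of Corollary \ref{cor}:} Let $\mu:=\min\{m,\sqrt n\}$. The lower bound is Theorem~\ref{thm:thr}(ii). For the upper bound, put
\begin{align*}
L&:=\max\{4,\lceil1/(\alpha-\tfrac12)\rceil\},\\
k&:=\min\{\lfloor\sqrt n\rfloor,\lfloor(m-1)/L\rfloor\}.
\end{align*}
Then $k+1\ge\mu/L$. If $k\ge2L$, Theorem~\ref{thm:all} with $\gamma=1/L$ gives $\Safe\le2L/\mu$. Otherwise $\mu\le L(k+1)\le2L^2$, and $\Safe\le1\le2L^2/\mu$. \eop

\noindent\textbf{Proof of Remark \ref{rem}:} By \eqref{eq:sum} and \eqref{eq:opt}, a profile with $W<\frac12$ is not an NE, so some best response strictly increases $W$. Hence the set $\{W\ge\frac12\}$ can be reached from every profile. It is never left, so it contains every recurrent class.

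In a recurrent class, choose $a$ to minimize the number $d$ of agents with $a_i\ne a_i^*$, and suppose $d\ge1$. Each such agent has $W(a_i^*,a_{-i})<\frac12$. This forces $d\ge2$, and it can be rewritten as
\[
U_i(a_i^*,a_{-i})<U_i(a)-\big(W(a)-\tfrac12\big).
\]
Now \eqref{eq:sum} and \eqref{eq:opt} give $1<2W(a)-d\,(W(a)-\frac12)\le1$, a contradiction. So the class contains $a^*$. \eop

\begin{thebibliography}{9}

\bibitem{vetta}
Vetta, A. (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science (pp. 416--425).

\bibitem{seaton}
Seaton, J. H., \& Brown, P. N. (2023). On the intrinsic fragility of the price of anarchy. IEEE Control Systems Letters.

\bibitem{abra}
Singh, V., \& Brown, P. N. (2026). ABRA: An algorithm which cannot converge to low-quality Nash equilibria. arXiv:2609.11889.

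\bibitem{tnbr}
Singh, V., \& Brown, P. N. (2026). Truncated noisy best-response algorithms: Toward game theoretic learning with safety guarantees. arXiv:2609.11863.

\bibitem{gmv}
Goemans, M., Mirrokni, V., \& Vetta, A. (2005). Sink equilibria and convergence. In Proceedings of the 46th IEEE Symposium on Foundations of Computer Science.

\bibitem{bbm}
Balcan, M.-F., Blum, A., \& Mansour, Y. (2013). The price of uncertainty. ACM Transactions on Economics and Computation, 1(3).

\bibitem{hm}
Hart, S., \& Mas-Colell, A. (2006). Stochastic uncoupled dynamics and Nash equilibrium. Games and Economic Behavior, 57(2), 286--303.

\bibitem{mv}
Mirrokni, V. S., \& Vetta, A. (2004). Convergence issues in competitive games. In Proceedings of APPROX-RANDOM (pp. 183--194).

\end{thebibliography}
\end{document}
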